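\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{coro}[teor]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\set}{\mathcal{O}}
\newcommand{\cset}{\overline{\mathcal{O}}}
\newcommand{\dif}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Wl}{W^{2,\infty}_{\mathrm{loc}}}

\title{\Large\bf A mixed singular/switching control problem without compatibility
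conditions on the terminal cost: sharp regularity up to the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the mixed singular/switching control of a uniformly elliptic
modulated diffusion in a bounded $C^4$ domain, with $C^{2,\alpha}$ data and a positive
discount rate. Kelbert and Moreno-Franco obtained $C^1$ regularity of the value
function up to the boundary when the domain is convex and the terminal cost is the
boundary value of a strict sub-solution. We remove both hypotheses. The value function
may then lie strictly below the terminal cost on part of the boundary, and we identify
the boundary condition that it satisfies there. We prove that its gradient has modulus
of continuity $1/|\log r|$ on the closed domain, and that its tangential gradient has
modulus $1/|\log r|^2$ on the boundary. Both moduli are optimal in every dimension
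$d\geq2$, even for $C^\infty$ data.
\end{abstract}

\section{Introduction and main results}

This paper is concerned with the boundary behaviour of the value function of the
control problem introduced by Kelbert and Moreno-Franco \cite{KM}. A diffusion in a
bounded open set $\set\subset\R^d$ is modulated by a Markov chain with states in
$\mathbb I=\{1,\dots,n\}$. The controller can push the diffusion, at a price $g$ per
unit length, and can switch between regimes $\ell\in\mathbb M=\{1,\dots,m\}$, each with
its own generator matrix $Q_\ell=(q_\ell(\iota,\kappa))_{\iota,\kappa\in\mathbb I}$. A
terminal cost $f$ is due on leaving $\set$.

The main theorem of \cite{KM} states that the value function $V$ belongs to
$C^1(\cset)\cap\Wl(\set)$ and solves a Hamilton--Jacobi--Bellman (HJB) equation. It
assumes that $\set$ is convex and that the equation has a strict sub-solution equal to
$f$ on $\partial\set$. The second hypothesis is a real restriction on the model. It
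means that, at every boundary point, paying $f$ is at least as good as continuing. It
excludes, for instance, a firm that prefers injecting capital to paying the penalty for
ruin. We treat the problem with no such relation between $f$ and the other data, and
find the optimal regularity of $V$.

\subsection{Model formulation}

We write $j=(\ell,\iota)\in\mathbb M\times\mathbb I$. The costs $f_j=f_\iota$ and
$g_j=g_\iota$ do not depend on $\ell$. The coefficients $b_j,\sigma_j,c_j,h_j$ may
depend on both indices; in \cite{KM} they depend only on $\iota$.

The filtration is the usual augmentation of the one generated by a Brownian motion $W$
and an independent Poisson random measure. A switching control
$\varsigma=(\tau_i,\ell_i)_{i\geq1}$ consists of stopping times $\tau_i\uparrow\infty$,
strictly increasing as long as they are finite, and $\mathcal F_{\tau_i}$-measurable
regimes $\ell_i$. The regime $J_t$ equals $\ell_0$ before $\tau_1$ and $\ell_i$ on
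$[\tau_i,\tau_{i+1})$. The chain $I$ is driven by the Poisson measure, as in the proof
of \cite[Lemma 4.1]{KM}, and jumps to $\kappa$ at rate $q_{J_{t-}}(I_{t-},\kappa)$. Put
$Y_t=(J_t,I_t)$. A singular control $\xi=(\mathbf n,\zeta)$ consists of a progressively
measurable unit vector $\mathbf n_t$ and an adapted, non-decreasing, right-continuous
process $\zeta_t$ with $\zeta_{0-}=0$. The state starts at $X_{0-}=x\in\cset$ and obeys
\[
X_t=x-\int_0^tb_{Y_s}(X_s)\,\der s+\int_0^t\sigma_{Y_s}(X_s)\,\der W_s
-\int_{[0,t]}\mathbf n_s\,\der\zeta_s
\]
up to the exit time $\tau=\inf\{t\geq0:X_t\notin\set\}$.

A control $(\xi,\varsigma)$ is \emph{admissible} if the segment $[X_{t-},X_t]$ lies in
$\cset$ for every $t\leq\tau$. This is needed for the cost to be defined. For convex
$\set$ it says only that $X_\tau\in\partial\set$. With
$r(t)=\int_0^tc_{Y_s}(X_s)\,\der s$ and initial index $j=(\ell_0,\iota_0)$, the cost is
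\begin{multline}\label{cost}
V_{\xi,\varsigma}(x,j)=\E\bigg[\int_0^\tau e^{-r(t)}h_{Y_t}(X_t)\,\der t
+\int_{[0,\tau]}e^{-r(t)}g_{I_t}(X_{t-})\circ\der\zeta_t\\
+\sum_{i\geq1}e^{-r(\tau_i)}\vartheta_{\ell_{i-1},\ell_i}\mathbf 1_{\{\tau_i<\tau\}}
+e^{-r(\tau)}f_{I_\tau}(X_\tau)\mathbf 1_{\{\tau<\infty\}}\bigg].
\end{multline}
The symbol $\circ$ means that the continuous part of $\zeta$ is charged at the rate
$g_{I_t}(X_t)$, while a jump is charged the integral of $g_{I_t}$ along
$[X_{t-},X_t]$. The value function is $V_j(x)=\inf V_{\xi,\varsigma}(x,j)$, the infimum
being taken over admissible controls.

\subsection{Assumptions and main results}

\subsubsection*{Assumptions}
Fix $\alpha\in(0,1)$ and $\theta,\Lambda>0$.
{\it
\begin{enumerate}[label=(A\arabic*),ref=A\arabic*]
\item\label{A1} The set $\set$ is open and bounded, with boundary of class $C^4$.
\item\label{A2} The switching costs satisfy $\vartheta_{\ell,\ell'}\geq0$, and
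$|q_\ell(\iota,\kappa)|\leq\Lambda$.
\item\label{A3} The functions $f_j,g_j,h_j$ are non-negative, with
$C^{2,\alpha}(\cset)$ norms at most $\Lambda$.
\item\label{A4} The matrices $\sigma_j$ are Lipschitz. The functions
$a_j=\frac12\sigma_j\sigma_j^{\mathrm T}$, $b_j$, $c_j$ have $C^{2,\alpha}(\cset)$
norms at most $\Lambda$, and $a_j\geq\theta\,\Id$, $c_j\geq\theta$ on $\cset$.
\end{enumerate}}
\noindent For uniqueness we shall also use the following condition.
{\it
\begin{enumerate}[label=(P),ref=P]
\item\label{P} Each $g_j$ is positive on $\cset$, and no loop of switches has zero total
cost.
\end{enumerate}}

For $u=(u_j)$ and $j=(\ell,\iota)$, let
\[
\dif_ju=\tr[a_jD^2u_j]-\langle b_j,Du_j\rangle
+\sum_{\kappa\neq\iota}q_\ell(\iota,\kappa)[u_{\ell,\kappa}-u_{j}],\qquad
\mathcal M_ju=\min_{\ell'\neq\ell}\{u_{\ell',\iota}+\vartheta_{\ell,\ell'}\},
\]
with $\min\emptyset=+\infty$. The HJB equation is
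\begin{equation}\label{hjb}
\max\{c_ju_j-\dif_ju-h_j,\ |Du_j|-g_j,\ u_j-\mathcal M_ju\}=0\quad\text{a.e. in }\set.
\end{equation}
We call $u$ a \emph{sub-solution} if its entries belong to $C^0(\cset)\cap\Wl(\set)$,
the left side of \eqref{hjb} is non-positive a.e., and $u_j\leq f_j$ on $\partial\set$.
Let $\nu$ be the outer unit normal and $D_T$ the tangential gradient on $\partial\set$.
The Dirichlet condition has to be replaced by
\begin{equation}\label{bc}
u_j\leq f_j\ \text{ on }\partial\set,\qquad
|Du_j|=g_j\ \text{ and }\ \partial_\nu u_j\geq0\ \text{ on }\partial\set\cap\{u_j<f_j\}.
\end{equation}
Finally, put $\omega(r)=1/\log(2+1/r)$.

\begin{teor}\label{main}
Assume \eqref{A1}--\eqref{A4}.
\begin{enumerate}[label=(\roman*)]
\item Each $V_j$ belongs to $C^1(\cset)\cap\Wl(\set)$, and
\begin{align}
|DV_j(x)-DV_j(y)|&\leq C\,\omega(|x-y|)&&\text{for }x,y\in\cset,\label{mod1}\\
|D_TV_j(x)-D_TV_j(y)|&\leq C\,\omega(|x-y|)^2&&\text{for }x,y\in\partial\set,\label{mod2}
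\end{align}
where $C$ depends only on $\set,\alpha,\theta,\Lambda,m,n$.
\item $V$ solves \eqref{hjb}--\eqref{bc}, and it is the largest sub-solution.
\item If \eqref{P} holds, $V$ is the only solution to \eqref{hjb}--\eqref{bc} with
entries in $C^1(\cset)\cap\Wl(\set)$.
\end{enumerate}
\end{teor}

Neither modulus can be improved.

\begin{teor}\label{sharp}
For every $d\geq2$ and $m,n\geq1$ there are a $C^\infty$ domain, convex if $d=2$, and
$C^\infty$ data satisfying \eqref{A1}--\eqref{A4} and \eqref{P} with the following
property. For some $c_0>0$, some boundary points $x_k\neq y_k$ with $|x_k-y_k|\to0$,
and all $j$,
\[
|DV_j(x_k)-DV_j(y_k)|\geq c_0\,\omega(|x_k-y_k|),\quad
|D_TV_j(x_k)-D_TV_j(y_k)|\geq c_0\,\omega(|x_k-y_k|)^2 .
\]
In particular, $V_j\notin C^{1,\beta}(\cset)$ for every $\beta>0$.
\end{teor}

The logarithm can occur only when $V$ detaches from the terminal cost.

\begin{coro}\label{cor}
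Assume \eqref{A1}--\eqref{A4}. Then $V=f$ on $\partial\set$ if and only if some
sub-solution equals $f$ on $\partial\set$. In that case $V_j\in C^{1,1/9}(\cset)$. If
also \eqref{P} holds, $V$ is the only solution to \eqref{hjb} with entries in
$C^0(\cset)\cap\Wl(\set)$ and boundary values $f$.
\end{coro}

\begin{rem}
The strict sub-solution hypothesis (H6) of \cite{KM} gives a sub-solution equal to $f$
on $\partial\set$, and it also forces \eqref{P}. So Theorem \ref{main} and Corollary
\ref{cor} contain \cite[Theorem 1.2]{KM}, where, as in the proofs of that paper, the
discount rate is understood to be positive on $\cset$. We use neither the convexity of
$\set$ nor the triangle inequality for $\vartheta$. We do not claim that the exponent
$1/9$ is optimal.

Proposition 1.1 of \cite{KM} asserts solvability of the Dirichlet problem without (H6).
Some condition is needed there, because $|Du_j|\leq g_j$ and $u_j=f_j$ on
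$\partial\set$ force $|D_Tf_j|\leq g_j$. Corollary \ref{cor} gives the exact condition.

Part (iii) of Theorem \ref{main} can fail if $g$ vanishes. For $m=n=1$, $g\equiv0$ and
$c\equiv h\equiv f\equiv1$, every constant in $[0,1]$ solves \eqref{hjb}--\eqref{bc}.
\end{rem}

Let us compare these results with the literature. The regularity theory for gradient
constraints was developed, for zero boundary data, by Evans \cite{E}, Wiegner \cite{W},
Ishii and Koike \cite{IK} and Yamada \cite{Y}. The paper \cite{IK} reaches
$W^{2,\infty}$ regularity up to the boundary. See \cite{LB} for switching systems and
\cite{KM22} for the mixed problem with zero terminal cost. Hynd and Mawi \cite{HM}
allow boundary data attained by a strict sub-solution. Safdari \cite{S} proves global
$W^{2,\infty}$ regularity for operators and constraints independent of $x$, again
assuming that a sub-solution attains the data. In all these works the solution takes
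its boundary values. For singular control with state constraints, viscosity
characterizations in the sense of Soner \cite{So} are given in \cite{AB,ABW}. To our
knowledge, the following two points are new even for $m=n=1$.
\begin{enumerate}[label=(\roman*)]
\item The boundary splits into two unknown parts, one where the process exits and one
where it is kept inside. We prove that the gradient is continuous across their
interface, with no convexity of the domain or the data.
\item On the second part, \eqref{bc} reads
$\partial_\nu u_j=(g_j^2-|D_Tu_j|^2)^{1/2}$. We thus face a thin obstacle problem with
a non-linear oblique condition that can become tangential, and we find its optimal
modulus. For the linear condition with a constant tangential drift $\mathsf b$, the
analysis of Fern\'andez-Real and Ros-Oton \cite{FR} leads to the H\"older exponent
$\frac12-\frac1\pi\arctan|\mathsf b|$, which tends to zero as the condition
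degenerates. This suggested the example of Theorem \ref{sharp}.
\end{enumerate}

The analytic part of Theorem \ref{main} is the following statement.

\begin{prop}\label{exist}
Assume \eqref{A1}--\eqref{A4} and \eqref{P}. Then \eqref{hjb}--\eqref{bc} has a
solution $u$ with entries in $C^1(\cset)\cap\Wl(\set)$ that satisfies
\eqref{mod1}--\eqref{mod2} and
\begin{equation}\label{int}
|u_j|\leq C,\qquad|D^2u_j|\leq C\dist(\cdot,\partial\set)^{-2}\quad\text{a.e. in }\set.
\end{equation}
If $u=f$ on $\partial\set$, then also $\|u_j\|_{C^{1,1/9}(\cset)}\leq C$. The constants
depend only on $\set,\alpha,\theta,\Lambda,m,n$.
\end{prop}

Several ideas in the proof come from earlier work. Penalization and Bernstein's method
are used as in \cite{E,W,LB,KM}. The device of varying the direction of differentiation
is in the spirit of Krylov's quasiderivatives \cite{K}. Combining tangential
semiconcavity, normal semiconvexity and quadratic barriers in thin cylinders comes from
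the Signorini problem \cite{C,AC}. What we add is a penalization of the boundary that
tangential derivatives do not see, and a differential inequality
$\mathcal I(r)^2\leq Cr\mathcal I'(r)$ for the Dini integral of the tangential
gradient. That inequality produces the logarithm.

The paper is organized as follows. Section \ref{s2} solves a penalized non-linear
partial differential system (NPDS) on a torus. Section \ref{s3} passes to the limit and
proves Proposition \ref{exist}. Section \ref{s4} contains the verification lemmas and
the proofs of Theorem \ref{main} and Corollary \ref{cor}. Theorem \ref{sharp} is proved
in Section \ref{s5}, and the Bernstein estimate in the appendix. We use linear elliptic
theory as in \cite{GT}. Unless stated otherwise, $C$ depends only on
$\set,\alpha,\theta,\Lambda,m,n$. When $d=1$ there are no tangential variables, and
statements about them are void.

\section{Existence and estimates for the penalized NPDS}\label{s2}

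Regard $\cset$ as a subset of a large flat torus $\T$, and identify functions on $\T$
with periodic functions on $\R^d$. Extend $a_j,b_j,c_j,f_\iota,g_\iota,h_j$ to $\T$
with $C^{2,\alpha}$ norms at most $C$, keeping $a_j\geq\frac\theta2\Id$ and
$c_j\geq\frac\theta2$. The extensions of $f,g,h$ need not be non-negative.

Let $\rho\in C^4(\T)$ be positive in $\set$, negative outside $\cset$, and equal to the
signed distance near $\partial\set$. For $x$ near $\partial\set$, let $\bar x$ be the
nearest boundary point. Choose $\gamma_j\geq1/C$ with
$\|\gamma_j\|_{C^{2,\alpha}(\T)}\leq C$ and
\begin{equation}\label{gamma}
\gamma_j\langle a_jD\rho,D\rho\rangle=1\quad\text{near }\partial\set.
\end{equation}
Let $\psi$ be smooth, convex and non-decreasing, with $\psi=0$ on $(-\infty,0]$ and
$\psi(t)\geq t-1$. Put $\psi_\varepsilon(t)=\psi(t/\varepsilon)$. Let
$\beta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
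For parameters $G,K\geq1$ define
\begin{equation}\label{pen}
\Gamma_j=g_j^2+G^2\beta(-K\rho),\qquad F_j=f_j+K\rho^2,\qquad S=K\beta(-K\rho).
\end{equation}
For $\varepsilon\in(0,1)$ we consider, on all of $\T$, the NPDS
\begin{multline}\label{npds}
\gamma_j[c_jw_j-\dif_jw-h_j]+\psi_\varepsilon(|Dw_j|^2-\Gamma_j)\\
+\sum_{\ell'\neq\ell}\psi_\varepsilon(w_j-w_{\ell',\iota}-\vartheta_{\ell,\ell'})
+\psi_\varepsilon(w_j-F_j)=S .
\end{multline}
In control terms, waiting or pushing outside $\set$ is expensive, and so is stopping
away from $\partial\set$. All terms of \eqref{pen} that involve $K$ are functions of
$\rho$ alone.

\begin{lema}\label{solv}
The system \eqref{npds} has a solution with entries in $C^{4,\alpha}(\T)$. It satisfies
$w_j\geq-C$ and $\|w_j\|_{C^1(\T)}\leq C_K$, where $C$ is independent of
$G,K,\varepsilon$, and $C_K$ is independent of $\varepsilon$.
\end{lema}

\begin{proof}
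Write \eqref{npds} as $\mathcal N(w)=0$ and consider
$\mathcal N(w)=(1-t)\mathcal N(0)$ for $t\in[0,1]$. This replaces $S$ by functions
$S_j\in C^{2,\alpha}(\T)$. By Schauder theory, every $C^{2,\alpha}$ solution is in
$C^{4,\alpha}$. We first bound its $C^1$ norm by constants $C_K$ that depend on $G,K$
and $\|S_j\|_{C^1}$, but not otherwise on $\varepsilon$.

At a maximum of $w_j(x)$ over $(x,j)$, the penalty terms are non-negative and
$\dif_jw\leq0$. Hence $w\leq C_K$. At a minimum, $\dif_jw\geq0$ and the gradient and
switching penalties vanish. So either $w_j>F_j\geq f_j$ or
$c_jw_j\geq h_j+S_j/\gamma_j$ there. This gives $w\geq-C_K$, and $w\geq-C$ when $t=1$.

Next let $z_j=|Dw_j|^2-\Gamma_j$ attain its maximum over all points and indices at
$(x,j)$, and put $P=|Dw_j(x)|$. Then $|Dw_i|\leq P+C_K$ on $\T$ for all $i$. We may
assume $P\geq|DF_j(x)|$. Since $\Gamma_j$ does not depend on $\ell$, at $x$ we have
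\[
Dz_j=0,\qquad\langle Dw_j,Dw_j-Dw_{\ell',\iota}\rangle\geq0,\qquad
\langle Dw_j,Dw_j-DF_j\rangle\geq0 .
\]
Differentiate the $j$-th equation in the direction $Dw_j(x)$. By these relations, the
penalty terms give non-negative contributions. Therefore
\[
0\geq\tr[a_jD^2z_j]\geq\theta|D^2w_j|^2-C_K(1+P)|D^2w_j|-C_K(1+P)^2\quad\text{at }x,
\]
so $|D^2w_j(x)|\leq C_K(1+P)$. The equation now gives
$\psi_\varepsilon(P^2-\Gamma_j(x))\leq C_K(1+P)$. As $\psi_\varepsilon(s)\geq s-1$ for
all $s$, we obtain $P\leq C_K$.

For fixed $\varepsilon$, the $W^{2,p}$ and Schauder estimates now bound $w$ in
$C^{2,\alpha}$, uniformly in $t$. So the set of $t$ for which a solution exists is
closed, and it contains $0$. The linearization of $\mathcal N$ is coupled only through
its zero-order matrix, which has non-positive off-diagonal entries and positive row
sums. It is injective by the maximum principle, and hence an isomorphism from
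$C^{2,\alpha}$ onto $C^{0,\alpha}$ by the Fredholm alternative. So the set is also
open, and it contains $1$.
\end{proof}

The next lemma is proved in the appendix. When $k=d-1$, it requires no bound on
derivatives of the coefficients in the last variable.

\begin{lema}\label{bern}
Let $k\in\{d-1,d\}$, let $D'$ be the gradient in the first $k$ variables, and let
$0<r\leq1$. Suppose that $w=(w_j)$ is a $C^4$ solution, in a ball $B_r$, of
\begin{multline}\label{gen}
-\tr[\mathbf a_jD^2w_j]+\langle\mathbf b_j,Dw_j\rangle+\sum_i\mathbf c_{ji}w_i
+\psi_\varepsilon(\langle MDw_j,Dw_j\rangle-\Gamma_j)\\
+\sum_{\ell'\neq\ell}\psi_\varepsilon(w_j-w_{\ell',\iota}-\vartheta_{\ell,\ell'})
+\psi_\varepsilon(w_j-F_j)=S_j ,
\end{multline}
with arbitrary $C^2$ coefficients such that:
\begin{enumerate}[label=(\alph*)]
\item $\mathbf a_j$ and $M$ are symmetric and at least $\Lambda_1^{-1}\Id$, and
$\mathbf c_{ji}\leq0$ for $i\neq j$;
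\item $w,Dw,\mathbf a,\mathbf b,\mathbf c,M$ are bounded by $\Lambda_1$, and so are the
derivatives $D'$ and $D'^2$ of $\mathbf a,\mathbf b,\mathbf c,M,\Gamma,F,S$;
\item if $k=d-1$, the entry $\mathbf a_j^{dd}$ is identically $1$.
\end{enumerate}
Then $D'^2w_j\leq Cr^{-2}\Id$ in $B_{r/2}$, with $C=C(\Lambda_1,d,m,n)$.
\end{lema}

Fix $G$ and $K$. Lemmas \ref{solv} and \ref{bern}, with $k=d$, give
$D^2w_j\leq C_K\Id$ on $\T$. By \eqref{npds}, each penalty term is then at most $C_K$,
so its argument is at most $(C_K+1)\varepsilon$. We can thus choose $\varepsilon$,
depending on $G$ and $K$, so that the solution, now denoted by $u^K$, satisfies
\begin{equation}\label{almost}
|Du_j^K|^2\leq\Gamma_j+\frac1K,\qquad u_j^K\leq\mathcal M_ju^K+\frac1K,\qquad
u_j^K\leq F_j+\frac1K\qquad\text{on }\T.
\end{equation}
In particular $|Du_j^K|\leq\Lambda+1$ on $\cset$ and $u_j^K\leq\Lambda+1$ on
$\partial\set$, while $u^K_j\geq-C$. Since $\partial\set$ is smooth, the restriction of
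$u_j^K$ to $\cset$ is Lipschitz for the distance of $\T$, with a constant $L_0$
independent of $G$ and $K$. We now fix
\[
G=2L_0+\Lambda+1 .
\]
With this choice, \eqref{almost} gives $\|u_j^K\|_{C^1(\T)}\leq C$ for all $K$.

\section{Existence and regularity of a solution to the HJB equation}\label{s3}

In this section we assume \eqref{A1}--\eqref{A4} and \eqref{P}. Along a sequence
$K\to\infty$, the functions $u^K$ converge uniformly on $\T$ to a Lipschitz function
$u$.

\subsection{Properties of the limit}

Near a given boundary point, take Cartesian coordinates centred at that point with
$\nu=-e_d$ there, and set $y=(y',y_d)=(x',\rho(x))$. This is a $C^4$ change of
variables in a ball whose radius depends only on $\set$.

\begin{lema}\label{lim}
The function $u$ satisfies \eqref{hjb} and \eqref{int}, and $u\leq f$ on
$\partial\set$. In the coordinates $y$, the function $u_j-C|y'|^2$ is concave in $y'$
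in a ball of radius $1/C$.
\end{lema}

\begin{proof}
Take a ball $B_r$ with closure in $\set$ and $r\leq1$. There $\Gamma_j=g_j^2$ and
$S=0$. For large $K$ we also have $u_j^K<F_j$ in $B_r$, so $F_j$ may be replaced by a
large constant. Lemma \ref{bern} gives $D^2u_j^K\leq Cr^{-2}\Id$ in $B_{r/2}$, and
\eqref{npds} gives $\tr[a_jD^2u_j^K]\geq-C$. Hence $|D^2u_j^K|\leq Cr^{-2}$ in
$B_{r/2}$. This proves \eqref{int}. It also shows that $u^K\to u$ in
$C^1_{\mathrm{loc}}(\set)$ and weakly-$*$ in $\Wl(\set)$.

By \eqref{npds} and \eqref{almost}, $u$ is a sub-solution. Suppose that $|Du_j|<g_j$
and $u_j<\mathcal M_ju$ at a point of $\set$. For large $K$, all penalty terms of the
$j$-th equation vanish in a fixed neighbourhood of that point. So
$c_ju_j-\dif_ju=h_j$ a.e.\ there, and \eqref{hjb} follows.

In the coordinates $y$, the system \eqref{npds} has the form \eqref{gen}, with
$\mathbf a_j^{dd}=1$ by \eqref{gamma}. The terms that involve $K$ depend only on $y_d$.
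So Lemma \ref{bern} applies with $k=d-1$, uniformly in $K$, and gives the last
assertion.
\end{proof}

We say that $\varphi$ \emph{touches} a function $v$ at $x_0$ if $\varphi$ is $C^2$ near
$x_0$ and $v-\varphi$ has a local minimum there.

\begin{lema}\label{touch}
Let $\varphi$ touch $u_j$ at $x_0\in\T$.
\begin{enumerate}[label=(\roman*)]
\item If $x_0\notin\cset$, then $|D\varphi(x_0)|\geq G$.
\item Let either $x_0\in\set$, or $x_0\in\partial\set$ and $u_j(x_0)<f_j(x_0)$. If
$|D\varphi(x_0)|<g_j(x_0)$, then $\min_i\tr[a_iD^2\varphi](x_0)\leq C$.
\end{enumerate}
\end{lema}

\begin{proof}
We have $u_j\leq\mathcal M_ju$ on $\T$. If
$u_j(x_0)=u_{\ell',\iota}(x_0)+\vartheta_{\ell,\ell'}$, then $\varphi$ also touches
$u_{\ell',\iota}$ at $x_0$, and $u_{\ell',\iota}(x_0)\leq u_j(x_0)$. So we may replace
$j$ by $(\ell',\iota)$. There is no loop of zero cost, so after finitely many
replacements $u_j(x_0)<\mathcal M_ju(x_0)$.

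The function $u_j^K-\varphi+|x-x_0|^4$ has local minima at points $x_K\to x_0$. In case
(i), suppose that $|D\varphi(x_0)|<G$. Then in both cases all penalty terms of the
$j$-th equation vanish at $x_K$ for large $K$. Thus
\[
\tr[a_jD^2\varphi](x_K)\leq C-S(x_K)/\gamma_j(x_K)+o(1).
\]
Since $S\geq0$, this proves (ii). In case (i), $S(x_K)=K\to\infty$, a contradiction.
\end{proof}

\begin{lema}\label{state}
Let $x_0\in\partial\set$ and $u_j(x_0)<f_j(x_0)$. If $\varphi$ touches the restriction
of $u_j$ to $\cset$ at $x_0$, then $|D\varphi(x_0)|\geq g_j(x_0)$.
\end{lema}

\begin{proof}
We first show that
\begin{equation}\label{ext}
u_j(x)\geq u_j(\bar x)+\Lambda|x-\bar x|\quad\text{for }x\notin\cset\text{ near }\partial\set.
\end{equation}
For $\eta>0$, minimize $y\mapsto u_j(y)+(G-1)(|x-y|^2+\eta^2)^{1/2}$ over the
complement in $\R^d$ of the periodic copies of $\set$. By Lemma \ref{touch}(i), a
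minimizer $y$ lies on a copy of $\partial\set$. Then $|x-\bar x|\leq|x-y|$ and
$|y-\bar x|\leq2|x-y|$, so
\[
u_j(x)+(G-1)\eta\geq u_j(y)+(2L_0+\Lambda)|x-y|\geq u_j(\bar x)+\Lambda|x-\bar x| .
\]
Letting $\eta\to0$ gives \eqref{ext}.

Suppose now that $|D\varphi(x_0)|<g_j(x_0)$, and normalize $\varphi(x_0)=u_j(x_0)$. Put
$\tilde\varphi=\varphi-\eta\rho+\lambda\rho^2$, with $\eta>0$ so small that
$|D\tilde\varphi(x_0)|<g_j(x_0)\leq\Lambda$. For any $\lambda>0$ we have
$\tilde\varphi\leq\varphi\leq u_j$ in $\cset$ near $x_0$. By \eqref{ext},
$\tilde\varphi\leq u_j$ also outside $\cset$ near $x_0$. So $\tilde\varphi$ touches
$u_j$ in $\T$. For large $\lambda$ this contradicts Lemma \ref{touch}(ii).
\end{proof}

\subsection{Estimates at a flat boundary}\label{flat}

Let $Q=B'_{r_0}\times[0,r_0)$, where $B'$ denotes a ball in $\R^{d-1}$ and $r_0\leq1$.
From now on $D'$ is the gradient in $z'$, where $z=(z',z_d)$. We study a scalar
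function $w$ on $Q$, with trace $\phi=w(\cdot,0)$, under the following hypotheses for
some $L\geq1$.
{\it
\begin{enumerate}[label=(B\arabic*),ref=B\arabic*]
\item\label{B1} The function $w$ is $L$-Lipschitz, concave in $z'$ and convex in $z_d$.
In $\{z_d>0\}$ it is $C^1$ and subharmonic.
\item\label{B2} We have $H(z,Dw)\leq0$ in $\{z_d>0\}$. Here $H(z,p)$ is a quadratic
polynomial in $p$ whose coefficients are $L$-Lipschitz and bounded by $L$, and the
coefficient of $p_d^2$ is $1$.
\item\label{B3} We have $\phi\leq\hat f$, where $\|\hat f\|_{C^2}\leq L$.
\item\label{B4} Let $\varphi$ touch $w$ at $z\in Q$, relative to $Q$, with
$H(z,D\varphi(z))<0$. If $z_d=0$, then $\phi(z')=\hat f(z')$. If $z_d>0$, then
$\tr[AD^2\varphi(z)]\leq L$ for some symmetric matrix $A$ with
$L^{-1}\Id\leq A\leq L\,\Id$.
\end{enumerate}}
In this subsection constants depend only on $d,L,r_0$. Points $x'$ lie in
$B'_{r_0/2}$, and radii and heights are at most $r_1=r_0/4$. Let $\partial\phi$ be the
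superdifferential of $\phi$. We measure tangential and normal oscillations by
\[
\Theta(x',r)=\diam\partial\phi(B'_r(x')),\qquad
N(x',t)=\frac{w(x',t)-w(x',0)}t-\partial_dw(x',0).
\]
The one-sided derivative $\partial_dw(x',0)$ exists by convexity. Both quantities take
values in $[0,2L]$ and are non-decreasing in their second argument.

If $p\in\partial\phi(x')$, the concave function
$w(\cdot,s)-\phi(x')-\langle p,\cdot-x'\rangle$ is bounded in absolute value by
$r\Theta(x',r)+Ls$ on $B'_r(x')$. Hence
\begin{equation}\label{tang}
|D'w(z',s)-p|\leq4\Theta(x',r)+4Ls/r\quad\text{for }z'\in B'_{r/2}(x'),\ s>0 .
\end{equation}

The first lemma bounds the Dini integral of $\Theta$ by $N$.

\begin{lema}\label{dini}
We have $\displaystyle\int_0^{t/8}\Theta(x',r)\,\frac{\der r}r\leq CN(x',t)$.
\end{lema}

\begin{proof}
Translate so that $x'=0$. Take $p\in\partial\phi(0)$ and put
$\kappa(z')=\phi(0)+\langle p,z'\rangle-\phi(z')$, a non-negative convex function. With
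$\bar s=(w(0,t)-w(0,0))/t$, define
\[
v(z',s)=\tfrac12[w(z',s)+w(-z',s)]-w(0,0)-\bar ss .
\]
By \eqref{B1}, $v$ is subharmonic in the upper half-ball of radius $t$, and
$v(z',s)\leq v(0,s)\leq0$ there. Moreover $v(0,s)\geq-N(0,t)s$, and $-v(\cdot,0)$ is
the even part of $\kappa$. On the flat face, the Poisson kernel of the half-ball with
pole $(0,s)$ is
\[
c_d\,s\big[(s^2+|z'|^2)^{-d/2}-(t^2+s^2|z'|^2/t^2)^{-d/2}\big],\qquad c_d>0 .
\]
Bound $v(0,s)$ by its Poisson integral and discard the spherical face, where $v\leq0$.
Divide by $s$ and let $s\to0$. Fatou's lemma gives
\begin{equation}\label{hopf}
\int_{B'_{t/2}}\kappa(z')|z'|^{-d}\,\der z'\leq CN(0,t).
\end{equation}
Since $\kappa$ is convex and non-negative,
\[
\Theta(0,r)\leq\frac2r\sup_{B'_{2r}}\kappa\leq Cr^{-d}\int_{B'_{4r}}\kappa\,\der z' .
\]
Integrate against $\der r/r$ over $(0,t/8)$, and apply Fubini's theorem and
\eqref{hopf}.
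\end{proof}

The second lemma bounds $N$ by the square root of the tangential oscillation. It needs
no obliqueness.

\begin{lema}\label{barrier}
There is $\mu_0>0$ with the following property. Let $0<\mu\leq\mu_0$, $0<t\leq\mu^3$
and $R=t/\mu$. If $|D'w-p|\leq\mu^2$ in $B'_R(x')\times(0,t]$ for some $p\in\R^{d-1}$,
then $N(x',t)\leq C\mu$.
\end{lema}

\begin{proof}
Translate so that $x'=0$. Put $\lambda=dL^2$, and take $\mu_0$ so small that
$\lambda\mu_0^2\leq1/2$ and $\mu_0^2\leq r_1$. Let $Z=\overline{B'_R}\times[0,t]$, and
note that $t\leq R\leq\mu^2$. Write
\[
H(0,(p,s))=(s-s_*)^2-E_0,\qquad E=\max\{E_0,0\}^{1/2}.
\]
Then $|s_*|+E\leq C$. By \eqref{B2}, $H(0,(p,\partial_dw))\leq C\mu^2$ in the interior
of $Z$. So
\begin{equation}\label{range}
|\partial_dw-s_*|\leq E+C_1\mu\quad\text{in }Z .
\end{equation}

Suppose that $N(0,t)>2(C_2+C_1)\mu$, where $C_2$ is large. The constants $C$ below do
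not depend on $C_2$. Put $\bar s=(w(0,t)-w(0,0))/t$ and $s_1=\bar s-(C_2+C_1)\mu$. Then
$s_1>\partial_dw(0,0)+(C_2+C_1)\mu$. Together with \eqref{range}, this gives
$|s_1-s_*|\leq E-C_2\mu$. Consequently
\begin{equation}\label{gap}
E\geq C_2\mu,\qquad H(0,(p,s_1))\leq-C_2\mu E .
\end{equation}

If $\phi<\hat f$ throughout $B'_R$, let $l(z')=\langle p,z'\rangle$. Otherwise let
$l(z')=\hat f(z')-\hat f(0)$. In the second case $|D\hat f-p|\leq\mu^2$ at a point
where $\phi=\hat f$, because $\phi-\langle p,\cdot\rangle$ is $\mu^2$-Lipschitz. So in
both cases
\[
l(0)=0,\qquad|Dl-p|\leq C\mu^2,\qquad|D^2l|\leq C\qquad\text{in }B'_R .
\]
With $\delta=6\mu E$, define
\[
\varphi(z)=w(0)+l(z')+s_1z_d-\frac\delta R\big(|z'|^2-\lambda z_d^2\big).
\]
Since $s_1>\partial_dw(0,0)$, the minimum of $w-\varphi$ over $Z$ is negative. We show
that, for large $C_2$, no point of $Z$ can attain it.

On the top of $Z$ we have $w\geq w(0)+\bar st+\langle p,z'\rangle-\mu^2R$, and
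$\mu^2R=\mu t$. Hence $w-\varphi\geq(C_2-C)\mu t>0$ there.

On the lateral side, \eqref{range} gives
$w\geq w(0)+\langle p,z'\rangle-\mu^2R+(s_*-E-C_1\mu)z_d$. As $z_d\leq\mu R$ and
$s_1\leq s_*+E$,
\[
w-\varphi\geq R\big[\delta(1-\lambda\mu^2)-2\mu E-C\mu^2\big]\geq R\mu(E-C\mu)>0 .
\]

At any other minimum point, $\varphi$ touches $w$ relative to $Q$. Throughout $Z$ we
have $|D\varphi-(p,s_1)|\leq C(\mu^2+\delta)\leq C\mu E$. So, by \eqref{gap},
\[
H(z,D\varphi)\leq(C-C_2)\mu E<0,
\]
and \eqref{B4} applies. At a minimum point on the bottom, $\phi=\hat f$. We are then in
the second case of the definition of $l$, and
$w-\varphi\geq\hat f(0)-\phi(0)\geq0$ at that point, which is impossible. At an
interior minimum point, every matrix $A$ as in \eqref{B4} satisfies
\[
\tr[AD^2\varphi]\geq\frac{2\delta}R\Big(\frac\lambda L-(d-1)L\Big)-C\geq12C_2-C>L,
\]
which is also impossible. Hence $N(0,t)\leq2(C_2+C_1)\mu$.
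\end{proof}

\begin{prop}\label{flatprop}
Under \eqref{B1}--\eqref{B4}, $\Theta(x',r)\leq C\omega(r)^2$. In particular $\phi$ is
differentiable. For $x'\in B'_{r_0/4}$, $t\leq1/C$, $|z'-x'|\leq t$ and $0<z_d\leq t$,
\begin{equation}\label{point}
\big|Dw(z)-\big(D\phi(x'),\partial_dw(x',0)\big)\big|\leq C\omega(t).
\end{equation}
If $\phi\equiv\hat f$, then $\omega(t)$ can be replaced by $t^{1/4}$ in \eqref{point}.
\end{prop}

\begin{proof}
We omit $x'$ from the notation where possible. We claim that
\begin{equation}\label{star}
\Theta(r)\leq\eta^2\ \text{ and }\ r\leq\eta\leq1\quad\Longrightarrow\quad
N(\eta^2r)\leq C\eta .
\end{equation}
Put $t=\eta^2r$ and $\mu=2(1+L)^{1/2}\eta$. Then $t\leq\mu^3$ and $t/\mu\leq r/2$. If
$\mu\leq\mu_0$, the claim follows from \eqref{tang} and Lemma \ref{barrier}. If
$\mu>\mu_0$, it follows from $N\leq2L$.

Define
\[
\mathcal I(r)=\int_0^r\big(\Theta(s)+s\big)\frac{\der s}s .
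\]
This function is bounded on $(0,r_1]$, by Lemma \ref{dini}. Let $\eta^2=\Theta(r)+r$.
If $\eta\leq1$, split the integral at $\eta^2r/8$. Lemma \ref{dini} and \eqref{star}
give
\[
\mathcal I(r)\leq CN(\eta^2r)+\eta^2\log(8/\eta^2)+r\leq C\eta .
\]
If $\eta>1$, the same bound holds because $\mathcal I$ is bounded. Therefore
\[
\mathcal I(r)^2\leq Cr\,\mathcal I'(r)\quad\text{for a.e. }r\in(0,r_1).
\]
Integrating $-(1/\mathcal I)'\geq1/(Cr)$ gives $\mathcal I(r)\leq C/\log(r_1/r)$. Since
$\Theta$ is monotone, $\frac12|\log r|\,\Theta(r)\leq\mathcal I(\sqrt r)$ for small
$r$. So $\Theta(r)\leq C\omega(r)^2$.

If $\phi\equiv\hat f$, then $\Theta(r)\leq Cr$. Let $\bar\omega(t)=t^{1/4}$ in that
case, and $\bar\omega=\omega$ otherwise. For small $t$ we have
$\Theta(\sqrt t)\leq C\bar\omega(t)^2$ and $\sqrt t\leq\bar\omega(t)^2$. Apply
\eqref{star} and \eqref{tang} with $r=\sqrt t$ and $\eta=C\bar\omega(t)$. Since
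$\eta^2r\geq t$, we obtain
\begin{equation}\label{both}
N(x',t)\leq C\bar\omega(t),\qquad|D'w(z)-D\phi(x')|\leq C\bar\omega(t)^2
\end{equation}
for all $x'\in B'_{r_0/2}$, $|z'-x'|\leq t$ and $0<z_d\leq t$.

It remains to treat the normal derivative. Convexity in $z_d$ gives
$0\leq\partial_dw(z)-\partial_dw(z',0)\leq2N(z',2t)$. Furthermore,
\[
|\partial_dw(z',0)-\partial_dw(x',0)|\leq N(z',t)+N(x',t)
+\frac{|w(z',t)-w(x',t)-\phi(z')+\phi(x')|}t .
\]
By \eqref{both}, all these terms are at most $C\bar\omega(t)$.
\end{proof}

\subsection{Proof of Proposition \ref{exist}}

\begin{proof}[Reduction to Subsection \ref{flat}]
Fix $j$ and a boundary point, and use the coordinates $y$ of Lemma \ref{lim}. Let
$\mathbf a_j$ be the matrix of the operator $\gamma_j\tr[a_jD^2\,\cdot\,]$ in these
coordinates. The vector field $\mathbf a_je_d$ is $C^2$, and its last component is $1$.
Define coordinates $z$ by following this field for time $z_d$ from the point $(z',0)$.
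This is a $C^2$ change of variables, with uniform bounds, and $z_d=y_d=\rho$. The
functions $z_1,\dots,z_{d-1}$ are constant along the field, so the mixed
normal--tangential coefficients of the operator vanish. By \eqref{hjb},
\[
\partial_{dd}u_j+\tr[A'(z)D'^2u_j]\geq-C\quad\text{a.e. in }\{z_d>0\},
\]
where $\lambda_0\Id\leq A'\leq C\,\Id$ and $\lambda_0\geq1/C$.

The change of variables preserves the level sets of $y_d$, and $u_j$ is Lipschitz. So
Lemma \ref{lim} gives $D'^2u_j\leq C\,\Id$ in the new coordinates too. Hence
$\tr[(A'-\lambda_0\Id)D'^2u_j]\leq C$, and therefore
$\partial_{dd}u_j+\lambda_0\Delta'u_j\geq-C$. After a dilation of $z'$ we may take
$\lambda_0=1$. For suitable constants $C_3$ and $C_4$, the function
\[
w=u_j-C_3|z'|^2+C_4z_d^2
\]
is concave in $z'$ and subharmonic, and hence convex in $z_d$. This is \eqref{B1}.

Let $H(z,Dw)$ be the expression $|D_xu_j|^2-g_j^2$ written in terms of $z$ and $Dw$.
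The coefficient of $p_d^2$ is $|D\rho|^2=1$, so \eqref{B2} holds. Condition \eqref{B3}
holds with $\hat f=f_j(\cdot,0)-C_3|z'|^2$. Condition \eqref{B4} follows from Lemmas
\ref{state} and \ref{touch}(ii). Here the first-order terms created by the change of
variables are bounded, because $D\varphi=Dw$ at an interior touching point.
\end{proof}

\begin{proof}[Regularity]
Proposition \ref{flatprop} gives \eqref{mod2}. It also shows that $Du_j$ extends to
$\partial\set$, with
\[
|Du_j(x)-Du_j(x_0)|\leq C\omega(|x-x_0|)\quad\text{for }x_0\in\partial\set,\ x\in\cset.
\]
Let $x,y\in\cset$, with $t=|x-y|$ small. If $\dist(x,\partial\set)\geq t^{4/9}$, then
\eqref{int} gives $|Du_j(x)-Du_j(y)|\leq Ct^{1/9}$. Otherwise both points lie within
$2t^{4/9}$ of one boundary point, and the difference is at most
$C\omega(2t^{4/9})\leq C\omega(t)$. This proves \eqref{mod1}, so $u_j\in C^1(\cset)$.
If $u=f$ on $\partial\set$, the last bound improves to $C(t^{4/9})^{1/4}=Ct^{1/9}$.
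\end{proof}

\begin{proof}[Boundary condition]
Let $x_0\in\partial\set$ with $u_j(x_0)<f_j(x_0)$. For $t>0$, put
$p=Du_j(x_0)+t\nu(x_0)$. On $\cset$ we have
$u_j(x)-u_j(x_0)-\langle p,x-x_0\rangle\geq-o(|x-x_0|)$. So a minimizer $x_\eta$ of
$u_j(x)-\langle p,x\rangle+|x-x_0|^2/\eta$ over $\cset$ satisfies
$|x_\eta-x_0|=o(\eta)$ as $\eta\to0$. The gradient of the corresponding test function
at $x_\eta$ thus tends to $p$. Since $p\neq Du_j(x_0)$ and $Du_j$ is continuous,
$x_\eta\in\partial\set$ for small $\eta$. Lemma \ref{state} then gives
$|p|\geq g_j(x_0)$, that is,
\[
|Du_j|^2+2t\,\partial_\nu u_j+t^2\geq g_j^2\quad\text{at }x_0,\text{ for all }t>0 .
\]
Together with $|Du_j|\leq g_j$, this proves \eqref{bc}.
\end{proof}

\section{Verification lemmas and proof of Theorem \ref{main}}\label{s4}

\subsection{Verification lemmas}

\begin{lema}[Verification lemma, first part]\label{v1}
Under \eqref{A1}--\eqref{A4}, every sub-solution $v$ satisfies $v\leq V$ on $\cset$.
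\end{lema}

\begin{proof}
Here constants may depend on $v$, which is Lipschitz on $\cset$. Let $\varrho_\eta$ be
a standard mollifier supported in $B_\eta$. For small $\eta$ and $x\in\cset$, the point
$x^\eta=x+2\eta D\rho(x)$ lies in $\set$, at distance at least $2\eta$ from
$\partial\set$. Put $v_j^\eta(x)=(v_j*\varrho_\eta)(x^\eta)$. These functions are $C^2$
near $\cset$ and converge uniformly to $v_j$. They satisfy
$|Dv_j^\eta|\leq g_j+C\eta$ and $v_j^\eta\leq\mathcal M_jv^\eta$. We claim that
\begin{equation}\label{moll}
c_jv_j^\eta-\dif_jv^\eta\leq h_j+\epsilon_\eta\quad\text{on }\cset,
\end{equation}
where $0\leq\epsilon_\eta\leq C$, and $\epsilon_\eta\to0$ locally uniformly in $\set$.

The lower-order terms have errors of this kind, since $v$ is Lipschitz and belongs to
$C^1(\set)$. The second-order term has two errors. The shift from $x$ to $x^\eta$
contributes at most $C\eta(1+|D^2(v_j*\varrho_\eta)(x^\eta)|)$. The mollification
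contributes
\[
\int\tr\big[(a_j(x^\eta)-a_j(y))D^2v_j(y)\big]\varrho_\eta(x^\eta-y)\,\der y .
\]
Both are bounded, by one integration by parts. Both are $O(\eta)$ on compact subsets of
$\set$, since $v_j\in\Wl(\set)$. This proves \eqref{moll}.

Take an admissible control. We may discard switches made at or after $\tau$. For an
integer $k$, let
$T=\tau\wedge k\wedge\tau_k\wedge\inf\{t:\zeta_t\geq k\}$, so that
$\zeta_T\leq k+\diam\set$. Let $\mathcal K_T$ be the sum of the first three terms in
\eqref{cost}, restricted to $[0,T]$. Apply It\^o's formula to
$e^{-r(t)}v^\eta_{Y_t}(X_t)$. Decompose each jump into a jump of $I$, then one of $X$,
then one of $J$. The first kind is compensated by the sum in $\dif_j$. The second is
controlled by the gradient bound along $[X_{t-},X_t]\subset\cset$, and the third by
$v_j^\eta\leq\mathcal M_jv^\eta$. We obtain
\[
v_j^\eta(x)\leq\E\Big[\mathcal K_T+e^{-r(T)}v^\eta_{Y_T}(X_T)
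+\int_0^T\epsilon_\eta(X_t)\,\der t+C\eta\,\zeta_T\Big].
\]
Since $X_t\in\set$ for $t<\tau$, the last two terms vanish as $\eta\to0$, by bounded
convergence. Now let $k\to\infty$. On $\{\tau<\infty\}$ we have $T=\tau$ eventually,
and $v\leq f$ at $X_\tau$. On $\{\tau=\infty\}$ we have $e^{-r(T)}\to0$. Hence
$v_j(x)\leq V_{\xi,\varsigma}(x,j)$.
\end{proof}

\begin{lema}[Verification lemma, second part]\label{v2}
Assume \eqref{A1}--\eqref{A4} and \eqref{P}. Let $u$ solve \eqref{hjb}, with entries in
$C^0(\cset)\cap\Wl(\set)$. Suppose either that $u=f$ on $\partial\set$, or that the
entries of $u$ are in $C^1(\cset)$ and \eqref{bc} holds. Then $u=V$.
\end{lema}

\begin{proof}
By Lemma \ref{v1}, it suffices to prove $V\leq u$. Here constants may depend on $u$ and
$\min g$. Fix a small $\eta>0$. We choose a small $s_0\in(0,\eta)$, and then a small
$s\in(0,s_0)$. The continuation region is
\[
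\mathcal C=\{(x,j):\dist(x,\partial\set)>s_0,\ |Du_j(x)|<g_j(x),\ u_j(x)<\mathcal M_ju(x)\}.
\]
It is open. On it, $u_j$ is $C^2$ by interior regularity, and $c_ju_j-\dif_ju=h_j$.

The control proceeds in rounds $k=1,2,\dots$. In round $k$, we first wait until $(X,Y)$
is outside $\mathcal C$. At the state $(x,j)$ then reached, we apply the first of the
following rules that fits.
\begin{enumerate}[label=(\alph*)]
\item If $\dist(x,\partial\set)\leq s_0$ and $u_j(\bar x)=f_j(\bar x)$, move to
$\bar x$. This ends the process.
\item If $\dist(x,\partial\set)\leq s_0$ and $u_j(\bar x)<f_j(\bar x)$, jump to
$x-s(e+\eta\nu(\bar x))$, where $e=Du_j(\bar x)/g_j(\bar x)$.
\item If $|Du_j(x)|=g_j(x)$, jump to $x-se$, where $e=Du_j(x)/g_j(x)$.
\item Otherwise $u_j(x)=\mathcal M_ju(x)$. Switch to the first regime that attains this
minimum.
\end{enumerate}
In case (b), \eqref{bc} gives $|e|=1$ and $\langle e,\nu(\bar x)\rangle\geq0$. So
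\[
\rho\big(x-t(e+\eta\nu(\bar x))\big)\geq\rho(x)+\eta t-Ct^2>0\quad\text{for }0<t\leq s .
\]
Thus all jump segments lie in $\cset$, and after (b), (c) or (d) the state is a point
$x^+\in\set$. We finish the round with a pause, during which no control is applied. It
lasts until time $\eta2^{-k}$ has passed, or $X$ has moved by
$\min\{\eta2^{-k},\frac12\dist(x^+,\partial\set)\}$. The pause has positive length, so
interventions occur at distinct times.

We compare the cost of each step with the change in $u$. While we wait,
$e^{-r(t)}u_{Y_t}(X_t)$ plus the accumulated running cost is a martingale, by It\^o's
formula. In case (a), the cost of the move plus $f_j(\bar x)$ is at most
$u_j(x)+C\eta$. In case (d), $u$ decreases by exactly the switching cost. In cases (b)
and (c), the cost $\kappa$ of the jump satisfies
\[
\kappa\geq s\min g,\qquad u_j(x)-u_j(x^+)\geq(1-C\eta)\kappa,
\]
once $s_0$ and $s$ are small enough. This uses the uniform continuity of $Du_j$ on
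$\cset$ in case (b), and on compact subsets of $\set$ in case (c). Finally, $u$ is
Lipschitz, and $I$ jumps during the $k$-th pause with probability at most
$C\eta2^{-k}$. So that pause causes an expected error of at most $C\eta2^{-k}$.

Let $T_k\leq\infty$ be the end of round $k$. Let $\mathcal K^{(k)}$ be the discounted
cost of the first $k$ rounds, including any terminal cost. Let $\Omega_k$ be the event
that $T_k<\infty$ and (a) has not been used. Adding the estimates gives
\begin{equation}\label{sum}
u_j(x)+C\eta\geq(1-C\eta)\,\E[\mathcal K^{(k)}]
+\E\big[e^{-r(T_k)}u_{Y_{T_k}}(X_{T_k})\mathbf 1_{\Omega_k}\big].
\end{equation}
As $u$ is bounded, the total cost is finite almost surely. Any $m$ consecutive
interventions of types (b)--(d) include a jump or a loop of switches. By \eqref{P},
their undiscounted cost is bounded below by a positive constant. So only finitely many
interventions occur in any bounded time interval, and the control is admissible. The
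last term of \eqref{sum} then tends to $0$ as $k\to\infty$. Hence
$(1-C\eta)V_j(x)\leq u_j(x)+C\eta$, and we let $\eta\to0$.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{main}]
Replace $g_j$ by $g_j+1/k$ and $\vartheta_{\ell,\ell'}$ by
$\vartheta_{\ell,\ell'}+1/k$, so that \eqref{P} holds. Let $V^{(k)}\geq V$ be the new
value function. By Lemma \ref{v2}, it is the solution given by Proposition
\ref{exist}, whose estimates are uniform in $k$. So a subsequence converges, in
$C^1(\cset)$ and weakly-$*$ in $\Wl(\set)$, to some $u\geq V$ that satisfies
\eqref{mod1}--\eqref{mod2}. This limit is a sub-solution. By Lemma \ref{v1}, $u=V$, and
$V$ is the largest sub-solution.

If $|DV_j|<g_j$ and $V_j<\mathcal M_jV$ at a point of $\set$, the corresponding strict
inequalities hold for $V^{(k)}$ in a fixed neighbourhood, for large $k$. So
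$c_jV_j-\dif_jV=h_j$ a.e.\ there, and $V$ solves \eqref{hjb}. If $V_j<f_j$ at a
boundary point, then $V_j^{(k)}<f_j$ there for large $k$, and \eqref{bc} passes to the
limit. This proves (i) and (ii). Part (iii) is contained in Lemma \ref{v2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The equivalence follows from Theorem \ref{main}(ii). If $V=f$ on $\partial\set$, then
$V^{(k)}=f$ there as well, since $V\leq V^{(k)}\leq f$. The $C^{1,1/9}$ bound of
Proposition \ref{exist} then passes to the limit. Uniqueness follows from Lemma
\ref{v2}.
\end{proof}

\section{Optimality of the moduli and proof of Theorem \ref{sharp}}\label{s5}

We first take $d=2$ and $m=n=1$, and identify $\R^2$ with $\mathbb C$. We build a
harmonic function whose gradient runs, along the boundary, through infinitely many
corners with angles tending to zero.

\medskip\noindent\emph{Step 1: one corner.} For $0<\varepsilon\leq1/4$ and $z$ in the
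closed upper half of the unit disc, put $\varpi=z^{\varepsilon/\pi}$ and
\begin{equation}\label{lens}
\Phi_\varepsilon(z)=\frac{e^{i\varepsilon}+e^{-i\varepsilon}\varpi}{1+\varpi}
=\cos\varepsilon+\sin\varepsilon\,\frac{2\im\varpi+i(1-|\varpi|^2)}{|1+\varpi|^2}.
\end{equation}
Then $|\Phi_\varepsilon-1|\leq2\varepsilon$. We have $\arg\varpi=0$ on $(0,1]$ and
$\arg\varpi=\varepsilon$ on $[-1,0)$. So, on $[-1,1]$,
\begin{equation}\label{lens2}
\begin{gathered}
\im\Phi_\varepsilon\geq0,\qquad
\re\Phi_\varepsilon\geq\cos\varepsilon\ \text{ with equality on }[0,1],\\
|\Phi_\varepsilon|\leq1\ \text{ with equality on }[-1,0].
\end{gathered}
\end{equation}
On $\{1/16\leq|z|\leq1\}$, every derivative of $\Phi_\varepsilon$ is $O(\varepsilon)$.

Let $\chi\in C_c^\infty(-1,1)$ satisfy $0\leq\chi\leq1$, with $\chi=1$ on
$[-\frac12,\frac12]$. For $\im z>0$, define
\[
\Psi_\varepsilon(z)=\frac1\pi\int_{-1}^1\frac{\chi(t)\arg\Phi_\varepsilon(t)}{t-z}\,\der t .
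\]
The density is H\"older continuous. So $\Psi_\varepsilon$ is continuous up to $\R$,
where its imaginary part is $\chi\arg\Phi_\varepsilon$. Thus
$\Psi_\varepsilon=\chi\log\Phi_\varepsilon+U_\varepsilon$ on $\R$, with $U_\varepsilon$
real. We claim that
\begin{equation}\label{U}
\|U_\varepsilon\|_{C^l(\R)}\leq C_l\,\varepsilon\quad\text{for every }l\geq0 .
\end{equation}
On $\{|t|\geq1/4\}$ this holds because the density is $O(\varepsilon)$, and so are its
derivatives on $\{|t|\geq1/16\}$. Near the origin,
$\Psi_\varepsilon-\log\Phi_\varepsilon$ extends by reflection to a holomorphic function
on $\{|z|<1/2\}$. Its imaginary part and its value at $i/4$ are $O(\varepsilon)$.
Interior estimates give \eqref{U} on $\{|t|\leq1/4\}$. Since $\Psi_\varepsilon$
vanishes at infinity, the maximum principle also gives
$|\Psi_\varepsilon|\leq C\varepsilon$.

\medskip\noindent\emph{Step 2: infinitely many corners.} For $k\geq1$, let
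\[
r_k=4^{-k},\qquad t_k=2r_k,\qquad\varepsilon_k=4^{-k^2},\qquad Z_k(z)=(z-t_k)/r_k .
\]
The intervals $\Delta_k=[r_k,3r_k]$ are disjoint, and
$\sum_k\varepsilon_kr_k^{-l}<\infty$ for every $l$. Put
\[
\Phi=\exp\sum_k\Psi_{\varepsilon_k}\circ Z_k,\qquad U=\sum_kU_{\varepsilon_k}\circ Z_k .
\]
By \eqref{U}, $U\in C^\infty(\R)$. The function $\Phi$ is holomorphic in the upper
half-plane, and continuous and non-zero on its closure. It extends holomorphically
across $\R\setminus[0,3/4]$. On $\Delta_k$ it equals
$e^U\exp\big((\chi\log\Phi_{\varepsilon_k})\circ Z_k\big)$, and on the rest of $\R$ it
equals $e^U$. In particular $|\Phi|\leq e^U$ on $\R$.

Let $v$ be the real part of a primitive of $\Phi$, so that $Dv=(\re\Phi,-\im\Phi)$. On
$\R$ define
\[
f_0(t)=v(t,0)+\sum_k\chi(2Z_k(t))\int_t^{t_k}e^{U}
\big(\re\Phi_{\varepsilon_k}\circ Z_k-\cos\varepsilon_k\big)\,\der s .
\]
By \eqref{lens2}, $f_0\geq v$, with equality outside the intervals $(t_k-r_k/2,t_k)$.
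On these intervals $|Dv|=e^U$ and $-\partial_2v\geq0$.

The function $f_0'-e^U$ is a sum of terms, the $k$-th of which is compactly supported
in the interior of $\Delta_k$. That term equals $e^U(\cos\varepsilon_k-1)$ where
$|Z_k|\leq1/4$. It is therefore smooth, and its $l$-th derivative is
$O(\varepsilon_kr_k^{-l})$. Hence $f_0\in C^\infty(\R)$.

\medskip\noindent\emph{Step 3: the control problem.} Write points as $(x^1,x^2)$. Take
a bounded convex $C^\infty$ domain $\set\subset\{0<x^2<1\}$ with
$\partial\set\cap\R=[-1,1]$. Add a constant to $v$, and hence to $f_0$, so that
$v\geq0$ on $\cset$. On $[-1,1]$ keep $f_0$ and put $g_0=e^U$. On the rest of
$\partial\set$ put $f_0=v$ and $g_0=|\Phi|$. These boundary functions are smooth,
because near $\pm1$ they agree with the smooth functions $v$ and $|\Phi|$. Extend both
harmonically to $\cset$. Then $f_0\geq0$ and $g_0>0$. Since $|\Phi|$ is subharmonic,
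$|Dv|\leq g_0$ on $\cset$.

To obtain a positive discount rate, set
\[
u=\frac v{\cos x^2},\qquad f=\frac{f_0}{\cos x^2},\qquad g=g_0+C_5\,x^2 ,
\]
where $x^2$ is the second coordinate. We have $|Du-Dv|\leq Cx^2$, so $|Du|\leq g$ for
large $C_5$. Also $Du=Dv$ on $[-1,1]$. Since $v$ is harmonic,
\[
u-\Delta u+2\tan(x^2)\,\partial_2u=0 .
\]
Thus $u\in C^1(\cset)\cap C^\infty(\set)$ solves \eqref{hjb}--\eqref{bc} with $a=\Id$,
$b=(0,2\tan x^2)$, $c=1$ and $h=0$. By Theorem \ref{main}(iii), $u=V$.

\medskip\noindent\emph{Step 4: the lower bounds.} Let $x_k=(t_k,0)$ and
$y_k=(t_k-r_ke^{-1/\varepsilon_k},0)$. Then $\omega(|x_k-y_k|)\leq\varepsilon_k$. In
\eqref{lens}, these points correspond to $\varpi=0$ and
$\varpi=e^{-1/\pi}e^{i\varepsilon_k}$. The factor $e^U$ is bounded below, and it
changes by $O(e^{-1/\varepsilon_k})$ between the two points. So, for some $c_0>0$ and
all large $k$,
\[
|\im\Phi(x_k)-\im\Phi(y_k)|\geq c_0\,\varepsilon_k,\qquad
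|\re\Phi(x_k)-\re\Phi(y_k)|\geq c_0\,\varepsilon_k^2 .
\]
These are the two inequalities of Theorem \ref{sharp}.

For $d\geq3$, take $R$ large and use the domain $\{(x',x_d):(|x'|-R,x_d)\in\set\}$.
Compose $u,f,g$ with the map $(x',x_d)\mapsto(|x'|-R,x_d)$, and take
$b=((d-2)x'/|x'|^2,\,2\tan x_d)$. The new function again solves
\eqref{hjb}--\eqref{bc}. For general $m$ and $n$, use the same data for every $j$, any
generator matrices, and positive switching costs. Then $u_j=u$ solves the system, and
so it is the value function.\qed

\appendix
\section{Proof of Lemma \ref{bern}}

Let $\mathcal T=\R^k\times\{0\}\subset\R^d$. Take $\chi\in C_c^\infty(B_r)$ with
$0\leq\chi\leq1$, $\chi=1$ on $B_{r/2}$, $|D\chi|\leq C/r$ and $|D^2\chi|\leq C/r^2$.
Maximize
\[
\chi(y)^2\big[\partial_{ee}w_j(y)+|D'w_j(y)|^2\big]
\]
over $y$, $j$ and unit vectors $e\in\mathcal T$. We may assume that the maximum is
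positive. Let it be attained at $(y_0,j,e)$. Write $v=w_j$ and $A=\mathbf a_j$, denote
derivatives of $v$ and $A$ by subscripts, and put
\[
z_0=v_{ee}+|D'v|^2,\qquad Z=z_0(y_0),\qquad\delta=r\chi(y_0)\in(0,1].
\]
It suffices to prove $Z\leq C\delta^{-2}$. So we may assume $Z\geq C_6\delta^{-2}$,
with $C_6$ large. Let $P_1=|Dv_e(y_0)|$ and $P_2=|DD'v(y_0)|$, in the Euclidean and
Hilbert--Schmidt norms. Then, at $y_0$,
\[
1\leq Z/2\leq v_{ee}\leq P_1\leq P_2 .
\]

\medskip\noindent\emph{Step 1: varying the direction.} Let $B$ be the upper triangular
matrix with $B+B^{\mathrm T}=A_e(y_0)$. If $k=d-1$, its last row vanishes, by (c). So
in both cases $R=BA(y_0)^{-1}$ is bounded and has range in $\mathcal T$. Put
\[
\mathbf e(y)=e+R(y-y_0)\in\mathcal T,\qquad
z=\langle D^2v\,\mathbf e,\mathbf e\rangle+|\mathbf e|^2|D'v|^2 .
\]
By maximality, $z\leq Z|\mathbf e|^2\chi(y_0)^2/\chi^2$ near $y_0$, with equality at
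$y_0$. From now on everything is evaluated at $y_0$. We get
\[
|Dz|\leq CZ/\delta,\qquad\tr[AD^2z]\leq CZ/\delta^2 .
\]
Direct differentiation, using $RA+AR^{\mathrm T}=A_e$, gives
\[
Dz=Dz_0+2R^{\mathrm T}Dv_e+O(1),\qquad
\tr[AD^2z]=\tr[AD^2z_0]+2\tr[A_eD^2v_e]+O(P_2).
\]
Consequently
\begin{equation}\label{maxp}
|Dz_0|\leq CP_1/\delta,\qquad\tr[AD^2z_0]+2\tr[A_eD^2v_e]\leq CP_2/\delta^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the linear terms.} We apply the operator
$\mathcal D=\partial_{ee}+2\sum_{l\leq k}v_l(y_0)\partial_l$ to the $j$-th equation of
\eqref{gen}. For the principal part,
\begin{multline*}
\mathcal D\tr[AD^2v]=\tr[AD^2z_0]+2\tr[A_eD^2v_e]-2\sum_{l\leq k}\langle ADv_l,Dv_l\rangle\\
+\tr[A_{ee}D^2v]+2\sum_{l\leq k}v_l\tr[A_lD^2v].
\end{multline*}
The last two terms are $O(P_2)$, because by (c) they do not contain $v_{dd}$ when
$k=d-1$. So \eqref{maxp} gives
\[
-\mathcal D\tr[AD^2v]\geq2\Lambda_1^{-1}P_2^2-CP_2/\delta^2 .
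\]
Next,
$\mathcal D\langle\mathbf b_j,Dv\rangle=\langle\mathbf b_j,Dz_0\rangle+O(P_1)\geq-CP_2/\delta$.
For $i\neq j$ we have $\partial_{ee}w_i\leq Z$ and $\mathbf c_{ji}\leq0$. Therefore
$\mathcal D\sum_i\mathbf c_{ji}w_i\geq-CP_2$. Finally, $|\mathcal DS_j|\leq C$.

\medskip\noindent\emph{Step 3: the penalty terms.} By convexity,
$\mathcal D\psi_\varepsilon(\Xi)\geq\psi_\varepsilon'(\Xi)\mathcal D\Xi$ for every
$C^2$ function $\Xi$. We check that $\mathcal D\Xi\geq0$ for each argument $\Xi$ of
$\psi_\varepsilon$ in \eqref{gen}. By \eqref{maxp},
\begin{align*}
\mathcal D\big(\langle MDv,Dv\rangle-\Gamma_j\big)
&=2\langle MDv,Dz_0\rangle+2\langle MDv_e,Dv_e\rangle+O(P_1)\\
&\geq2\Lambda_1^{-1}P_1^2-CP_1/\delta\geq0,
\end{align*}
if $C_6$ is large. For $i=(\ell',\iota)$, maximality gives
\[
\mathcal D(v-w_i)=v_{ee}-\partial_{ee}w_i+2\langle D'v,D'v-D'w_i\rangle
\geq Z-\partial_{ee}w_i-|D'w_i|^2\geq0 .
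\]
Also $\mathcal D(v-F_j)\geq v_{ee}-C\geq0$, if $C_6$ is large.

Adding the estimates of Steps 2 and 3 gives $P_2^2\leq CP_2/\delta^2$. Hence
$Z\leq2P_2\leq C\delta^{-2}$, and the maximum $\chi(y_0)^2Z$ is at most $Cr^{-2}$.\qed

\end{document}
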